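# Regularization by Decision Uncertainty in Multiobjective Optimization and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under decision uncertainty, a solution $x\in\mathbb R^n$ of a problem with $k$ objectives is judged by the supremal set of $f(x+Z)$, where $Z$ is the set of perturbations. Eichfelder, Krüger and Schöbel showed that this set inherits continuity properties from $f$. For the componentwise order, we determine how far this result can be strengthened.

First, if $Z$ is a convex body and $f$ is merely locally bounded, the supremal set is Hölder continuous with exponent $1/k$ at almost every point. For each $k\ge2$ we construct a continuous $f$ for which no larger exponent holds at any point, whichever convex body is used.

Second, we ask how many solutions are needed to dominate all others up to an additive error $\varepsilon$. We consider $k\ge2$ continuous objectives with values in $[0,1]$, solutions in the unit cube, and Euclidean balls $Z$ of radius $r\in[1,2]$. For $n\le3$, a number polynomial in $1/\varepsilon$ suffices for most radii. For $n\ge4$ and each small $\varepsilon$, some instance requires $\exp(c\,\varepsilon^{1-k})$ solutions for every radius, which is optimal up to the constant $c$.

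## 1 Introduction

When a computed solution $x$ can only be implemented up to a perturbation from a set $Z$, its outcome is some element of $f_Z(x)=f(x+Z)$. Eichfelder, Krüger and Schöbel [EKS16] call this *decision uncertainty* and compare solutions by the supremal sets $\operatorname{Sup}(f_Z(x))$. For continuous $f$, they prove that these sets are lower semicontinuous in $x$ and upper semicontinuous in the Hausdorff sense [EKS16, Prop. 20, Thm. 22]. They also show that decision uncertainty is a special case of parameter uncertainty as studied in [EIS14], and they emphasize its additional structure. Later work provides an algorithm [ENR20] and reformulations [EQ24].

For a single objective, regularity is created as well as inherited. The worst case over a ball is the *robust regularization* of [Lew02]. Lewis and Pang prove that the robust regularization of a continuous function is calm, i.e., pointwise Lipschitz, at any given point for almost all small radii [LP09, Prop. 3.5]. Their result for vector-valued maps, [LP09, Prop. 4.5], assumes local Lipschitz continuity in a punctured neighborhood of the point. We are not aware of a rate for several objectives that are only continuous.

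In this work, we measure what the structure of decision uncertainty provides when no Lipschitz bound on $f$ is available. We use the componentwise order and obtain two results, each with a matching example.

- **The exponent $1/k$.** Let $Z$ be a convex body, $f$ locally bounded and $0<\beta\le1/k$. Then $\operatorname{Sup}(f_Z(\cdot))$ is pointwise $\beta$-Hölder outside a set of $(n-1+k\beta)$-dimensional measure zero (Theorem 6). For $k\ge2$, neither the exponent $1/k$ nor this dimension can be improved (Theorem 9). In particular, the calmness theorem of Lewis and Pang fails for two objectives.
- **A threshold between three and four variables.** For $k\ge2$ continuous objectives with values in $[0,1]$, solutions in the unit cube and balls of radius $r\in[1,2]$, we study the smallest $\varepsilon$-approximate solution set. For $n\le3$, its size is polynomial in $1/\varepsilon$ outside a small set of radii (Theorem 14). For $n\ge4$, there are instances, depending on $\varepsilon$, for which it is exponential at every radius (Theorem 16).

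Several ideas are borrowed. The first example combines the digit-interleaving order of Lebesgue's space-filling curve with Osgood's arcs of positive area, see [Sag94]. The threshold mirrors the results of Ferry [Fer76] and Fu [Fu85] on critical values of distance functions, which form a null set for $n\le3$ but need not do so for $n\ge4$. The centers and radii in our second example follow the scheme of [Whi35, Fer76]. Approximate solution sets for deterministic problems were studied in [PY00].

Section 2 fixes the notation. Hölder continuity is treated in Section 3 and approximate solution sets in Section 4. Section 5 relates the results to other robustness concepts.

## 2 Decision Robust Efficiency and Supremal Sets

Let $K=\mathbb R^k_+$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. Inequalities between vectors are meant componentwise. We use the maximum norm $\|\cdot\|$ on $\mathbb R^k$ and the Euclidean norm $|\cdot|$ on $\mathbb R^n$. Open and closed balls in $\mathbb R^n$ are written $B(x,r)$ and $\overline B(x,r)$, and the unit vectors are $e^1,\dots,e^n$. A *convex body* is a compact convex set with nonempty interior. The letters $c$ and $C$ denote positive constants that may change from line to line.

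Throughout, $f\colon\mathbb R^n\to\mathbb R^k$ is locally bounded and $Z$ is compact with $0\in Z$. A feasible set $\Omega$ defines the set $X=\{x\mid x+Z\subseteq\Omega\}$ of decision robust feasible solutions. Every compact convex $X$ arises in this way from $\Omega=X+Z$, as one sees by comparing support functions.

**Definition 1** ([EKS16])**.** *A solution $x^*\in X$ is* decision robust strictly efficient *if no $x\in X\setminus\{x^*\}$ satisfies $f_Z(x)\subseteq f_Z(x^*)-K$. The* supremal set *of a nonempty bounded set $A\subseteq\mathbb R^k$ is*
$$\operatorname{Sup}(A)=\{y\in\operatorname{cl}(A-K)\mid (y+\operatorname{int}K)\cap\operatorname{cl}(A-K)=\emptyset\}.$$

For nonempty bounded $A,A'\subseteq\mathbb R^k$ we put
$$\psi_A(y)=\inf_{a\in A}\max_j\,(y_j-a_j),\qquad h(A,A')=\sup_{a\in A}\psi_{A'}(a).$$
The functional $\psi_A$ is standard, see, e.g., [EQ24]. It is monotone and 1-Lipschitz, and it satisfies $\psi_A(y+t\mathbf 1)=\psi_A(y)+t$ and $\operatorname{cl}(A-K)=\{\psi_A\le0\}$.

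The quantity $h$ increases with its first argument, decreases with its second, and obeys the triangle inequality. Moreover, $h(A,A)=0$, and $A\subseteq A'-K$ implies $h(A,A')\le0$.

**Lemma 2.** *The Hausdorff distance between $\operatorname{Sup}(A)$ and $\operatorname{Sup}(A')$ equals $\max\{h(A,A'),h(A',A)\}$.*

*Proof.* The properties of $\psi_A$ give $\operatorname{Sup}(A)=\{\psi_A=0\}$ and $\operatorname{dist}(y,\operatorname{Sup}(A))=|\psi_A(y)|$. The difference $\psi_{A'}-\psi_A$ is constant on lines of direction $\mathbf 1$, and each such line meets both supremal sets. Hence the Hausdorff distance is $\sup|\psi_{A'}-\psi_A|$.

The triangle inequality gives $\sup(\psi_{A'}-\psi_A)\le h(A,A')$. Equality holds because $\psi_A\le0$ on $A$. Exchanging $A$ and $A'$ completes the proof. □

**Definition 3.** *Let $D(x,y)$ be the Hausdorff distance between $\operatorname{Sup}(f_Z(x))$ and $\operatorname{Sup}(f_Z(y))$. For $\beta>0$ let*
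$$E_\beta(f,Z)=\Big\{x\in\mathbb R^n\ \Big|\ \limsup_{y\to x}\frac{D(x,y)}{|x-y|^\beta}=\infty\Big\}.$$
*We call $\operatorname{Sup}(f_Z(\cdot))$* $\beta$-Hölder at $x$ *if $x\notin E_\beta(f,Z)$.*

## 3 Hölder Properties of the Set-Valued Function $\operatorname{Sup}(f_Z(\cdot))$

We first bound the size of $E_\beta(f,Z)$. Then we construct a curve that shows the bound to be sharp.

### 3.1 Regularization

Two lemmas prepare the proof. The first one controls $h$ by the dominated volume. For nonempty $A\subseteq[-M,M]^k$, let $V(A)$ be the volume of $\operatorname{cl}(A-K)\cap[-3M,M]^k$.

**Lemma 4.** *If $\emptyset\ne A\subseteq A'\subseteq[-M,M]^k$, then $h(A',A)^k\le V(A')-V(A)$.*

*Proof.* We have $0\le h(A',A)\le2M$. For $0<t<h(A',A)$, choose $a\in A'$ with $\psi_A(a)>t$. The cube $a-[0,t]^k$ lies in $(A'-K)\cap[-3M,M]^k$, and $\psi_A>0$ on this cube. Thus $t^k\le V(A')-V(A)$. □

The second lemma splits $x+Z$ into finitely many parts, each of which grows when $x$ moves in an open cone of directions.

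**Lemma 5.** *Let $Z$ be a convex body with $\overline B(0,2\rho)\subseteq Z$. Put $R=\rho+\max_{z\in Z}|z|$, $\Lambda=4R/\rho$ and $U=B(0,\rho/2)$. For a unit vector $u$, let*
$$C_u=\big\{w\in\mathbb R^n\ \big|\ \big|w-|w|u\big|\le|w|/\Lambda\big\},$$
*and write $x\preceq_u x'$ if $x'-x=sv$ for some $s\ge0$ and $v\in\overline B(u,1/\Lambda)$. Then for $x,x'\in U$*
$$x\preceq_u x'\quad\Rightarrow\quad (x+Z)\cap C_u\subseteq x'+Z.$$

*Proof.* Let $w\in(x+Z)\cap C_u$, so that $|w|\le R$. If $|w|\le3\rho/2$, then $|w-x'|\le2\rho$ and we are done.

Otherwise, $\Lambda\ge12$ gives $s\le\rho/(1-1/\Lambda)<|w|$. With $\lambda=s/|w|\in[0,1]$ we have
$$w-x'=(1-\lambda)(w-x)+\lambda\,(w-|w|v-x).$$
The last bracket has norm at most $2R/\Lambda+\rho/2=\rho$. Hence $w-x'$ is a convex combination of two elements of $Z$. □

We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure. We use the following standard fact, which follows from [Mat95, Thm. 6.9]: if $\mu$ is a Radon measure on an open subset of $\mathbb R^n$, then the points $x$ with $\limsup_{\delta\to0}\delta^{-s}\mu(B(x,\delta))=\infty$ form an $\mathcal H^s$-null set.

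**Theorem 6.** *Let $Z$ be a convex body and let $f\colon\mathbb R^n\to\mathbb R^k$ be locally bounded. Then*
$$\mathcal H^{\,n-1+k\beta}\big(E_\beta(f,Z)\big)=0\qquad\text{for all }0<\beta\le1/k.$$
*In particular, $\operatorname{Sup}(f_Z(\cdot))$ is $1/k$-Hölder at almost every point.*

Note that $f$ need not even be measurable.

*Proof.* A translation of $Z$ or of the argument of $f$ only translates $E_\beta$. We may therefore assume the setting of Lemma 5, and it suffices to treat $E_\beta\cap U$. Let $M$ bound $\|f\|$ on $U+Z$. Choose finitely many unit vectors $u$ whose cones $C_u$ cover $\mathbb R^n$. For $x\in U$ put
$$G_u(x)=f\big((x+Z)\cap C_u\big),\qquad V_u(x)=V(G_u(x)).$$
The sets $G_u(x)$ contain $f(0)$, and their union is $f_Z(x)$. By Lemma 5, both $G_u$ and $V_u$ are increasing with respect to $\preceq_u$.

Fix $x\in U$, and let $\delta>0$ be so small that $\overline B(x,3\Lambda\delta)\subseteq U$. For every $x'$ we have
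$$x'-\Lambda\delta u\ \preceq_u\ y\ \preceq_u\ x'+\Lambda\delta u\qquad\text{for all }y\in\overline B(x',\delta).\tag{1}$$
So for $|y-x|\le\delta$, both $G_u(x)$ and $G_u(y)$ lie between $G_u(x-\Lambda\delta u)$ and $G_u(x+\Lambda\delta u)$. Since $h(\bigcup_uA_u,\bigcup_uA'_u)\le\max_uh(A_u,A'_u)$, Lemmas 2 and 4 yield
$$D(x,y)^k\le\max_u\big(V_u(x+\Lambda\delta u)-V_u(x-\Lambda\delta u)\big).\tag{2}$$

Next, $V_u$ is Lebesgue measurable. Indeed, each boundary point in $U$ of a set $\{V_u>t\}$ is the vertex of an open cone whose intersection with $U$ lies in the interior of that set. The boundary thus has no density point in $U$ and is a null set. As $V_u$ is bounded and increases in direction $u$, its distributional derivative $\mu_u=\partial_uV_u$ is a Radon measure on $U$.

Let $\varphi$ be a mollifier supported in $\overline B(0,\delta)$ with $0\le\varphi\le C\delta^{-n}$, and let $W=V_u*\varphi$. By (1), the difference in (2) is at most
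$$W(x+2\Lambda\delta u)-W(x-2\Lambda\delta u)=\int_{-2\Lambda\delta}^{2\Lambda\delta}(\mu_u*\varphi)(x+su)\,ds\le C\delta^{1-n}\mu_u(B(x,3\Lambda\delta)).$$
With $\mu=\sum_u\mu_u$ and $\delta=|x-y|$, we obtain
$$\Big(\frac{D(x,y)}{|x-y|^\beta}\Big)^k\le C\,\frac{\mu(B(x,3\Lambda\delta))}{\delta^{\,n-1+k\beta}}.$$
The claim follows from the fact quoted above. □

**Remark 7.** For convex $Z$, the assumption on the interior is necessary. Otherwise $Z$ is orthogonal to a unit vector $u$, and $f(y)=\phi(\langle u,y\rangle)\mathbf 1$ gives $D(x,y)=|\phi(\langle u,x\rangle)-\phi(\langle u,y\rangle)|$ for an arbitrary continuous $\phi$.

### 3.2 A Curve That Outruns Its Past

By Lemma 4, a bounded curve that gains the height $t$ over its past consumes the volume $t^k$. We construct a curve that, for $\alpha=1/k$, gains at the largest rate this permits during *every* time interval.

**Lemma 8.** *Let $k\ge2$ and $1/k\le\alpha<1$. There are $c,C>0$ and a curve $g\colon\mathbb R\to\mathbb R^k$ with $g([-1,1])\subseteq[-1,1]^k$ such that for all $s<t\le s+1$:*

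*(a) $\|g(t)-g(s)\|\le C(t-s)^\alpha\log^4\frac2{t-s}$.*

*(b) There is $t^*\in[s,t]$ with $\max_j\big(g_j(t^*)-g_j(s')\big)\ge c(t-s)^\alpha$ for all $s'\le s$.*

*Proof.* Put $p=1/\alpha\in(1,k]$, $\kappa=1-2^{1-p}$, $L=2^{k+1}$ and $\gamma_d=(d+d_0)^{-2}$ for $d\ge0$. We choose $d_0$ so large that
$$L^p\sum_d\gamma_d\le\frac\kappa4,\qquad\prod_d\frac{1+L\gamma_d}{1-\gamma_d}\le2,\qquad(1-\gamma_d)\gamma_{d+1}\ge\frac{\gamma_d}2.\tag{3}$$
Let $\lambda_d=2^{-k/p}(1-\gamma_d)$. Then $\lambda_d\ge1/L$ and $1-2\lambda_d\ge\gamma_d$.

*Step 1: A tree of boxes.* A node consists of a starting point $a\in\mathbb R^k$ and an increment $v\in\mathbb R^k$. Its box $Q$ is the axis-parallel box with opposite corners $a$ and $a+v$. The shortest and the longest side of $Q$ are denoted by $w$ and $\ell$.

Each node has three children, which lead one after the other from $a$ to $a+v$. Their increments are $v',v'',v'$, where $2v'+v''=v$. The root has $a=0$, $v=\mathbf 1$ and depth $0$. A node of depth $d$ is of one of two types.

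- In a *block*, all coordinates of $v$ are positive. Let $v_i$ be a largest one. We obtain $v'$ from $v$ by replacing $v_i$ with $\lambda_dv_i$. Then $v''_i=(1-2\lambda_d)v_i$ and $v''_j=-v_j$ for $j\ne i$. The outer children are blocks, and the middle child is a link.
- In a *link*, one coordinate $v_i$ is positive and all others are negative. We put $v''=\gamma_dv_i\mathbf 1$ and $v'=(v-v'')/2$. The outer children are links, and the middle child is a block whose box is a cube.

Only a longest side of a block is shortened, and the factor is at least $1/L$. Hence every block satisfies $\ell\le Lw$.

In a link whose parent is a block of depth $d'$, the ratios $\theta=|v_j|/v_i$ with $j\ne i$ lie in $[1/L,1/\gamma_{d'}]$. Passing from a link of depth $d$ to an outer child replaces $\theta$ by $(\theta+\gamma_d)/(1-\gamma_d)$. By (3), every link of depth $d$ therefore satisfies
$$1/L\le|v_j|/v_i\le2/\gamma_d\qquad(j\ne i).\tag{4}$$
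In particular, $\gamma_dv_i\le|v_j|$. For both types of nodes we now have three properties:

- The boxes of the children lie in $Q$.
- The box of the middle child has the same center as $Q$.
- In coordinate $i$, the three boxes occupy consecutive intervals in increasing order.

*Step 2: Time intervals.* Define the mass of a block as $m=(\prod_jv_j)^{p/k}$ and the mass of a link of depth $d$ as $m=(\gamma_dv_i)^p$. Each node receives a closed interval $I$ of length $\tau$, which is divided among its children in their order. The root receives $[0,1]$. A child that is a link receives a length equal to its mass. The remaining length is shared equally by the children that are blocks.

Consider a link of mass $m$. By (3), each outer child has mass between $4^{-p}m$ and $2^{-p}m$. The middle child has mass $m$, so its ratio $\sigma$ of length to mass lies in $[\kappa,1]$. The root has $\sigma=1$.

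Consider a block of depth $d$, mass $m$ and ratio $\sigma\ge\kappa/2$. Its middle child has mass at most $(\gamma_d\ell)^p\le L^p\gamma_dm\le\tau/2$. Each outer child has mass $(1-\gamma_d)^{p/k}m/2$, and hence a ratio $\sigma'$ with
$$\sigma-L^p\gamma_d\le\sigma'\le\sigma/(1-\gamma_d).$$
By (3) and induction along chains of blocks, all blocks have $\kappa/2\le\sigma\le2$.

Consequently, all lengths are positive, and every outer child receives at least the fraction $4^{-p}$ of the length of its parent. It follows that $\tau\le(1-4^{-p})^d$, and so $\gamma_d^{-2}\le C\log^4(2/\tau)$.

For a block, $w$, $\ell$ and $\tau^\alpha$ agree up to constant factors. For a link, $\tau^\alpha=\gamma_dv_i$, and (4) gives $\tau^\alpha\le w\le\ell\le2\gamma_d^{-2}\tau^\alpha$. Thus every node satisfies
$$c\,\tau^\alpha\le w\le\ell\le C\tau^\alpha\log^4(2/\tau).\tag{5}$$

*Step 3: The curve.* Map the interval of each node of depth $d$ affinely onto the segment from $a$ to $a+v$. By (5), these polygons converge uniformly as $d\to\infty$ to a continuous curve $g$ with $g(I)\subseteq Q$ for all nodes. Following the middle children shows that $g(I)$ contains the center of $Q$. We extend $g$ to $\mathbb R$ by $g(t+1)=g(t)+\mathbf 1$ and translate the tree accordingly.

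Every node has the following property:
$$\text{for each }s'\le\min I\text{ there is }j\text{ with }g_j(s')\le\min_{y\in Q}y_j.\tag{6}$$
For a root, every $j$ works. For a child, there are two cases. If $s'$ is at most the starting time of the parent, we apply (6) to the parent. Otherwise $s'$ belongs to an earlier sibling, and the coordinate $i$ of the parent works.

*Step 4: Arbitrary intervals.* The interval $[s,t]$ is the union of at most three intervals $J$, each of which is an initial or a final part of the interval of a node. To see this, split $[s,t]$ at an integer if its interior contains one. Otherwise, intersect it with the children of the deepest node whose interval contains it.

For each such $J$, following the first or the last children leads to node intervals $I'\subseteq J\subseteq I$ with $|I'|\ge4^{-p}|I|$. The upper bound in (5) for $I$ gives (a), since $\tau^\alpha\log^4(2/\tau)$ is increasing on $(0,1]$ up to a constant factor.

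For (b), take the longest $J$, and choose $t^*\in I'$ such that $g(t^*)$ is the center of the box of $I'$. By (6) and (5) for this node, each $s'\le s$ admits $j$ with $g_j(t^*)-g_j(s')\ge w/2\ge c(t-s)^\alpha$. □

### 3.3 Sharpness

Part (ii) of the next theorem shows that the loss of regularity also occurs when all solutions are efficient.

**Theorem 9.** *Let $n\ge1$, $k\ge2$ and $1/k\le\alpha<1$.*

*(i) There is $f$, locally Hölder continuous with every exponent below $\alpha$, such that for every convex body $Z$*
$$D(x,y)\ge c\,|x_1-y_1|^\alpha\qquad\text{whenever }|x_1-y_1|\text{ is sufficiently small}.$$
*In particular, $E_\beta(f,Z)=\mathbb R^n$ for all $\beta>\alpha$.*

*(ii) For every convex body $Z$ there are a closed ball $X$ and a function $f$, Hölder continuous with every exponent below $\alpha$, such that*
$$h(f_Z(x),f_Z(y))\ge c\,|x-y|^\alpha\qquad\text{for all }x,y\in X.$$
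*In particular, for $\Omega=X+Z$ every $x\in X$ is decision robust strictly efficient.*

*(iii) There is a continuous $f$ such that $E_\beta(f,Z)$ has Hausdorff dimension $n-1+k\beta$ for every convex body $Z$ and all $0<\beta\le1/k$.*

*Proof.* Let $g$ be the curve of Lemma 8 and $\zeta=\max_{z\in Z}z_1$.

(i) Put $f(y)=g(y_1)$. Let $y_1-x_1$ be positive, at most $1$, and at most the width of $Z$ in direction $e^1$. With $s=x_1+\zeta$ and $t=y_1+\zeta$, we have $f_Z(x)\subseteq g((-\infty,s])$ and $g([s,t])\subseteq f_Z(y)$. Lemma 8(b) gives $h(f_Z(y),f_Z(x))\ge c(t-s)^\alpha$.

(ii) Fix an interior point of $Z$. The ray from this point in a direction $v$ leaves $Z$ at a boundary point, and each outer normal $u$ there satisfies $\langle u,v\rangle>0$. Different directions give different boundary points. By compactness of the unit sphere, there are distinct boundary points $z^1,\dots,z^m$ with outer unit normals $u^1,\dots,u^m$ such that $\max_i\langle u^i,v\rangle\ge c|v|$ for all $v$.

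Choose $\eta\in(0,1]$ such that the balls $\overline B(z^i,\eta)$ are disjoint. Let $\chi_i\colon\mathbb R^n\to[0,1]$ be Lipschitz, supported in $\overline B(z^i,\eta)$ and equal to $1$ on $\overline B(z^i,\eta/2)$. With $P^i=3\,(i,\,m+1-i,\,1,\dots,1)\in\mathbb R^k$, define
$$f(y)=\sum_{i=1}^m\chi_i(y)\Big(P^i+g\big(\langle u^i,y-z^i\rangle\big)\Big).$$
Each set $Z\cap\overline B(z^i,\eta/4)$ is a convex body containing $z^i$. Hence there is $\eta'\in(0,\eta/4]$ such that, for all $i$, the function $\langle u^i,\cdot-z^i\rangle$ takes every value in $[-2\eta',0]$ on this set. Let $X=\overline B(0,\eta')$.

Given $x\ne y$ in $X$, choose $i$ such that $t=\langle u^i,x\rangle$ and $s=\langle u^i,y\rangle$ satisfy $t-s\ge c|x-y|$. Take $t^*$ from Lemma 8(b). By the choice of $\eta'$, the point $a=P^i+g(t^*)$ belongs to $f_Z(x)$. Every $b\in f_Z(y)$ satisfies one of the following:

- $b\le P^l+\mathbf 1$ for some $l\ne i$. Then $\max_j(a_j-b_j)\ge1$.
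- $b\le P^i+g(s')$ for some $s'\le s$. Then $\max_j(a_j-b_j)\ge c(t-s)^\alpha$.

This proves the inequality, which in turn excludes $f_Z(x)\subseteq f_Z(y)-K$.

(iii) Take $\alpha=1/k$. For rational $s\in(0,1)$, let $T_s\subseteq[0,1]$ be a self-similar Cantor set of dimension $s$. Its natural probability measure has no atoms and gives mass at least $c_s\delta^s$ to $[t-\delta,t+\delta]$ for $t\in T_s$ and $\delta\le1$. Let $\vartheta$ be the distribution function of a convex combination of all these measures with positive weights, and put $f(y)=g(\vartheta(y_1))$.

If $x_1+\zeta\in T_s$, the argument for (i) gives $D(x-\delta e^1,x+\delta e^1)\ge c'_s\delta^{s/k}$ for small $\delta$. By the triangle inequality, $x\in E_\beta(f,Z)$ whenever $s<k\beta$. So $E_\beta(f,Z)$ contains a translate of $T_s\times\mathbb R^{n-1}$ for each such $s$. Theorem 6 gives the matching upper bound. □

**Corollary 10.** *Let $k\ge2$, $0<\alpha<1$, and let $Z$ be a convex body. The largest $\beta$ such that $E_\beta(f,Z)$ is a null set for all locally $\alpha$-Hölder $f$ is $\max\{\alpha,1/k\}$.*

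*Proof.* The exponent $\alpha$ holds because $D(x,y)\le\sup_{z\in Z}\|f(x+z)-f(y+z)\|$. The exponent $1/k$ holds by Theorem 6. For larger $\beta$, apply Theorem 9(i) with an exponent strictly between $\max\{\alpha,1/k\}$ and $\min\{\beta,1\}$. □

The table collects the best exponents that can be guaranteed almost everywhere for $k\ge2$. Its first column is classical.

| Objective function | $Z=\{0\}$ | $Z$ a convex body |
|---|---|---|
| locally bounded | none | $1/k$ |
| continuous | none | $1/k$ |
| $\alpha$-Hölder, $0<\alpha<1$ | $\alpha$ | $\max\{\alpha,1/k\}$ |

## 4 The Size of Approximate Solution Sets

By continuity and compactness, finitely many solutions represent the robust problem up to any prescribed error. We now ask how many are needed. In this section $k\ge2$, $X=[0,1]^n$, $Z=\overline B(0,r)$ with $r\in[1,2]$, and $f\colon\mathbb R^n\to[0,1]^k$ is continuous. Constants depend only on $k$.

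**Definition 11.** *For $0<\varepsilon\le1$, let $N(f,r,\varepsilon)$ be the least cardinality of a set $Y\subseteq X$ such that each $x\in X$ admits $y\in Y$ with*
$$f_Z(y)\subseteq f_Z(x)+\varepsilon\mathbf 1-K.\tag{7}$$

Without uncertainty, $O(\varepsilon^{1-k})$ points suffice by the grid argument of [PY00]. We begin with the same grid. Let $\Gamma=\varepsilon\mathbb Z^k\cap[0,1]^k$, $m=|\Gamma|\le(2/\varepsilon)^k$ and
$$S(x,r)=\Gamma\setminus(f_Z(x)-K).$$

**Lemma 12.** *$N(f,r,\varepsilon)$ is at most the number of inclusion-maximal members of $\{S(x,r)\mid x\in X\}$. In particular, $N(f,r,\varepsilon)\le\exp(C\varepsilon^{1-k})$.*

*Proof.* Suppose that $S(y,r)\supseteq S(x,r)$. Round $a\in f_Z(y)$ down to $q\in\Gamma$. Then $q\notin S(y,r)$, hence $q\in f_Z(x)-K$, and (7) follows.

For the second claim, note that each $S(x,r)$ is an upward closed subset of $\Gamma$. The grid splits into at most $(2/\varepsilon)^{k-2}$ two-dimensional slices. In each slice such a set is described by a monotone lattice path, which leaves at most $4^{2/\varepsilon}$ possibilities. □

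### 4.1 At Most Three Variables

By an *$s$-cube* we mean a closed dyadic subcube of $X$ with side $s$. Let $A_0=\{y\mid\operatorname{dist}(y,X)\ge3\}$. The next lemma is a form of the familiar fact that a convex function has its kinks in codimension one.

**Lemma 13.** *Let $n\le3$ and let $A\supseteq A_0$ be closed. At most $Cs^{1-n}$ of the $s$-cubes contain a point that has two nearest points $a,a'\in A$ with $|a-a'|\ge1$.*

*Proof.* The function
$$\Phi(x)=\tfrac12\big(|x|^2-\operatorname{dist}(x,A)^2\big)=\sup_{a\in A}\big(\langle x,a\rangle-\tfrac12|a|^2\big)$$
is convex, and the nearest points of $x$ are subgradients at $x$. Since $A\supseteq A_0$, it has an absolute Lipschitz constant $\Lambda$ on $[-1,2]^n$. Put $t=8\Lambda ns$. We may assume $t\le1$, since otherwise the number of all $s$-cubes is bounded.

Let $\Delta_i(y)=\Phi(y+te^i)-2\Phi(y)+\Phi(y-te^i)\ge0$. Integration in direction $e^i$ telescopes and gives $\int_X\Delta_i\le2\Lambda t^2$.

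At a point $x$ as in the statement, $\Delta_i(x)\ge t|a_i-a'_i|\ge t/\sqrt n$ for some $i$. On any $s$-cube containing $x$, we then have $\Delta_i\ge t/\sqrt n-4\Lambda\sqrt n\,s=t/(2\sqrt n)$. Comparing the integrals bounds the number of these cubes by $Cts^{-n}$. □

**Theorem 14.** *Let $n\le3$ and $0<\varepsilon,\eta\le1$. For every continuous $f\colon\mathbb R^n\to[0,1]^k$,*
$$N(f,r,\varepsilon)\le C\,\eta^{-1}\varepsilon^{-7k}$$
*holds for all $r\in[1,2]$ outside a set of measure at most $\eta$.*

*Proof.* For $q\in\Gamma$, let $A_q=\{y\mid f(y)\ge q\}\cup A_0$ and $d_q=\operatorname{dist}(\cdot,A_q)$. The sets $A_q$ are closed, so $S(x,r)=\{q\mid d_q(x)>r\}$. For nonempty $S\subseteq\Gamma$, put
$$\rho(S)=\max_{x\in X}\min_{q\in S}d_q(x),$$
and fix a maximizer $x_S$. If $S$ is a maximal member of $\{S(x,r)\mid x\in X\}$, then $r$ belongs to the interval
$$J(S)=\{r\in[1,2]\mid r<\rho(S),\ \ \rho(S\cup\{q\})\le r\text{ for all }q\notin S\}.$$
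By Lemma 12, $N(f,r,\varepsilon)$ is at most $1$ plus the number of intervals $J(S)$ that contain $r$. By Markov's inequality, it suffices to show
$$\sum_S|J(S)|\le Cm^7.\tag{8}$$

Let $s=2^{-l}$ with $l\ge1$, and call $S$ *long* if $|J(S)|>ns^2$. A long $S$ satisfies $\rho(S)>1$ and
$$\rho(S\cup\{q\})^2<\rho(S)^2-ns^2\qquad\text{for all }q\notin S.\tag{9}$$

*Step 1: Each $s$-cube $Q$ contains $x_S$ for at most $m^{n+1}$ long sets $S$.* We use the basis argument of generalized linear programming, cf. [Ame94]. Let $x_Q$ be the center of $Q$ and
$$\phi_q(x)=d_q(x)^2-2|x-x_Q|^2.$$
The function $d_q^2-|\cdot-x_Q|^2$ is an infimum of affine functions. Hence every minimum of functions $\phi_q$ is strictly concave. On $Q$ we have $d_q^2-ns^2/2\le\phi_q\le d_q^2$.

Let $S$ be long with $x_S\in Q$. Let $\xi$ be the maximizer of $\min_{q\in S}\phi_q$ on $Q$, and let $\sigma\ge\rho(S)^2-ns^2/2$ be the maximum. For $q\notin S$, (9) gives $\min\{\sigma,\phi_q(\xi)\}\le\rho(S\cup\{q\})^2<\sigma$. Therefore
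$$S=\{q\in\Gamma\mid\phi_q(\xi)\ge\sigma\}.$$

The convex sets $\{x\in Q\mid\phi_q(x)>\sigma\}$ with $q\in S$ have no common point. By Helly's theorem, the same holds for a nonempty subset $I\subseteq S$ with $|I|\le n+1$. Then $\min_{q\in I}\phi_q$ has the maximum $\sigma$ on $Q$, and $\xi$ is its unique maximizer. So $I$ determines $\xi$ and $\sigma$, and hence $S$.

*Step 2: At most $Cm^2s^{1-n}$ of the $s$-cubes contain $x_S$ for a long $S$.* Only $Cs^{1-n}$ cubes meet the boundary of $X$, so let $x_S$ be an interior point. Let $a$ be a nearest point of $x_S$ in $\bigcup_{q\in S}A_q$. For small $t>0$, let $a^t$ be a nearest point of $x^t=x_S+t(x_S-a)$ in this union.

Since $x_S$ is a maximizer, $|x^t-a^t|\le\rho(S)\le|x_S-a^t|$. This implies $\langle x_S-a,x_S-a^t\rangle\le0$. A limit point $a'$ of $a^t$ for $t\to0$ is thus a nearest point of $x_S$ with $|a-a'|\ge\sqrt2\,\rho(S)>1$. Both $a$ and $a'$ lie in one of the at most $m^2$ sets $A_q\cup A_{q'}$, where $q,q'\in S$, and they are nearest points of $x_S$ in that set. Lemma 13 gives the claim.

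*Step 3: Summation.* By Steps 1 and 2, at most $Cm^{n+3}2^{l(n-1)}$ sets have $|J(S)|>n4^{-l}$. There are at most $2^m$ sets in total, and $|J(S)|\le1$. Thus
$$\sum_S|J(S)|\le Cm^{n+3}\sum_{l=1}^m2^{l(n-3)}+2^m\,n\,4^{-m}.$$
For $n\le3$, this gives (8). □

### 4.2 At Least Four Variables

The last sum suggests that the theorem fails for $n=4$. We confirm this with a family of balls whose centers lie in a three-dimensional face of $X$. Of the nine bits that each level of a Cantor construction contributes to the center, eight determine the radius and one remains free.

Let $n\ge4$ and $\Sigma=\{0,2,\dots,14\}^3\times\{0\}^{n-3}$. Since $|\Sigma|=512$, there is a two-to-one map $\pi\colon\Sigma\to\{0,\dots,255\}$. Let $\Delta=2^{-12}$, $r_0\in\{1,1+\Delta,\dots,2-\Delta\}$ and $L\ge1$. To a word $\omega\in\Sigma^L$ we assign
$$x_\omega=\sum_{l=1}^L16^{-l}\omega_l\in X,\qquad R_\omega=r_0+\Delta\sum_{l=1}^L256^{-l}\pi(\omega_l)+[0,\Delta\,256^{-L}],\qquad r_\omega=\max R_\omega.$$
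The intervals $R_\omega$ cover $[r_0,r_0+\Delta]$, and each of them belongs to $2^L$ words. If $\omega$ and $\omega'$ first differ in position $l$, then
$$|x_\omega-x_{\omega'}|\ge\big(2-\tfrac{14}{15}\big)16^{-l}>16^{-l}.\tag{10}$$
For $1\le l\le L$ and $\sigma\in\Sigma$, define the open set
$$O_{r_0,l,\sigma}=\mathbb R^n\setminus\bigcup_{\omega:\ \omega_l\ne\sigma}\overline B(x_\omega,r_\omega).$$
We call the sets $O_{r_0,l,\sigma}$ with $\sigma\ne\omega_l$ the *obstacles* of $\omega$. By definition, $\overline B(x_\omega,r_\omega)$ meets none of them.

**Lemma 15.** *Let $\omega\ne\omega'$, $r\in R_\omega=R_{\omega'}$ and $x\in X$. Then $B(x,r)$ meets an obstacle of $\omega$ or an obstacle of $\omega'$.*

*Proof.* Assume the contrary. Since obstacles are open, the point $P=x+re^n$ lies in no obstacle of $\omega$ or $\omega'$. In particular,
$$T=\{\nu\in\Sigma^L\mid P\in\overline B(x_\nu,r_\nu)\}$$
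is nonempty. Let $\hat x=x-x_ne^n$. All centers have last coordinate $0$, and $x_n\ge0$. Hence
$$|\hat x-x_\nu|^2\le r_\nu^2-r^2\qquad\text{for all }\nu\in T.\tag{11}$$

We show by induction on $l$ that all $\nu\in T$ agree with $\omega$ in the first $l$ positions. Suppose this holds for $l-1$. Then $r_\nu$ and $r$ lie in a subinterval of $[1,2]$ of length $\Delta\,256^{1-l}$. So the right-hand side of (11) is at most $4\Delta\,256^{1-l}=(16^{-l}/2)^2$.

By (10), all $\nu\in T$ therefore have the same letter $\sigma$ in position $l$. This means that $P\in O_{r_0,l,\sigma}$, and so $\sigma=\omega_l$.

We conclude that $T=\{\omega\}$. In the same way $T=\{\omega'\}$, a contradiction. □

**Theorem 16.** *Let $n\ge4$ and $k\ge2$. For every sufficiently small $\varepsilon>0$ there is a continuous $f\colon\mathbb R^n\to[0,1]^k$ such that*
$$N(f,r,\varepsilon)\ge\exp(c\,\varepsilon^{1-k})\qquad\text{for all }r\in[1,2].$$

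By Lemma 12, only the constant $c$ can be improved.

*Proof.* At least $c\varepsilon^{1-k}$ points of $[0,1]^k$ have the form $\frac12\mathbf 1+2\varepsilon z$ with $z\in\mathbb Z^k$ and $\sum_jz_j=0$. There are $2^{21}L$ labels $\lambda=(r_0,l,\sigma)$. For some $L\ge c\varepsilon^{1-k}$, we can thus assign distinct points $q^\lambda$ of this form to the labels. They satisfy
$$\max_j\big(q^\lambda_j-q^{\lambda'}_j\big)\ge2\varepsilon\qquad\text{for }\lambda\ne\lambda'.\tag{12}$$

The obstacles overlap, so we replace them by disjoint finite sets. Choose pairwise disjoint dense sets $G_\lambda\subseteq\mathbb R^n$. Fix $r_0$ and words $\omega\ne\omega'$ with $R_\omega=R_{\omega'}$. By Lemma 15, for each $(x,r)$ in the compact set $X\times R_\omega$, the ball $B(x,r)$ contains a point of $G_\lambda\cap O_\lambda$ for some obstacle $O_\lambda$ of $\omega$ or $\omega'$. The same point serves all pairs near $(x,r)$. By compactness, there are finite sets $F_\lambda\subseteq G_\lambda\cap O_\lambda$ such that Lemma 15 holds, for every $r_0$, with $F_\lambda$ in place of $O_\lambda$.

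Choose continuous functions $\chi_\lambda\colon\mathbb R^n\to[0,1]$ with pairwise disjoint supports such that $\chi_\lambda=1$ on $F_\lambda$ and $\chi_\lambda=0$ outside $O_\lambda$. Define
$$f=\sum_\lambda\chi_\lambda\,q^\lambda.$$

Let $r\in[1,2]$. For a suitable $r_0$ there are $2^L$ words with a common interval containing $r$. Assume that one $y\in X$ satisfies (7) for both $x_\omega$ and $x_{\omega'}$, where $\omega\ne\omega'$ are two of these words. Then $B(y,r)$ meets $F_\lambda$ for an obstacle $O_\lambda$ of one of them, say of $\omega$. Thus $q^\lambda\in f_Z(y)$.

On the other hand, $\overline B(x_\omega,r)$ does not meet $O_\lambda$. So each element of $f_Z(x_\omega)$ is at most $q^{\lambda'}$ for some $\lambda'\ne\lambda$. Now (7) contradicts (12). Hence $N(f,r,\varepsilon)\ge2^L$. □

**Remark 17.** For $n\in\{2,3\}$, the exceptional radii in Theorem 14 cannot be avoided. Given one radius $r$, choose any distinct centers $x_\omega\in X$ with last coordinate $0$, and put $R_\omega=\{r\}$ for all words. Then (11) forces $|T|=1$, so Lemma 15 remains true. The proof above gives the exponential lower bound for this single radius.

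## 5 Relationship to Other Robustness Concepts

We compare our results first with the single-objective theory and then with parameter uncertainty.

### 5.1 Relationship to the Robust Regularization

Theorem 6 fixes $Z$ and discards a null set of points, whereas Lewis and Pang fix the point and discard a null set of radii. Their argument, applied to the dominated volume, gives the multiobjective form of [LP09, Prop. 3.5].

**Proposition 18.** *Let $f$ be locally bounded and $x\in\mathbb R^n$. Then $x\notin E_{1/k}(f,\overline B(0,r))$ for almost all $r>0$. For $k\ge2$, there is a continuous $f$ with $E_\beta(f,\overline B(0,r))=\mathbb R^n$ for all $r>0$ and all $\beta>1/k$.*

*Proof.* On a bounded interval of radii, define $V$ with a common bound $M$. The function $v(r)=V(f(\overline B(x,r)))$ is increasing and hence differentiable almost everywhere. For $|y-x|=\delta<r$, the ball $\overline B(y,r)$ lies between $\overline B(x,r-\delta)$ and $\overline B(x,r+\delta)$. Lemmas 2 and 4 give $D(x,y)^k\le v(r+\delta)-v(r-\delta)$, which is $O(\delta)$ wherever $v$ is differentiable. The second claim is Theorem 9(i) with $\alpha=1/k$. □

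### 5.2 Relationship to Parameter Uncertainty

An objective with uncertain parameters need not depend on these parameters at all. Theorem 6 therefore has no counterpart in the general setting of [EIS14], and it expresses a property that is specific to decision uncertainty.

In contrast, the proof of Lemma 12 uses only that the outcome sets lie in $[0,1]^k$. Its bound thus holds for every problem with parameter uncertainty and outcomes in $[0,1]^k$. By Theorem 16, decision uncertainty with a Euclidean ball and four variables already attains this general bound, up to the constant in the exponent, for a whole interval of radii.

## 6 Conclusions

For the componentwise order and a convex body of perturbations, the continuity results of [EKS16] can be strengthened to Hölder continuity with exponent $1/k$ at almost every point, and this requires only local boundedness of $f$. For $k\ge2$, both the exponent and the dimensions of the exceptional sets are optimal. In the setting of Section 4, approximate solution sets of polynomial size are guaranteed for most radii exactly when there are at most three variables.

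Some questions remain open. We have not optimized the exponent $7k$ in Theorem 14. Its proof uses the curvature of the Euclidean ball, so other perturbation sets, such as boxes, may have a different threshold. Finally, we have not determined for which $k$ the logarithmic factor in Lemma 8(a) can be removed.
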